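# On the Membership Cost of Noise Multiplicity: A Square-Root Law for Clipped DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Private diffusion models average $K$ noise draws per example before clipping the gradient. This *noise multiplicity* costs nothing in the privacy accountant. We ask whether it also costs nothing against a membership inference attack (MIA) on the released model, and show that it can be expensive. Consider DP-SGD with weight decay on i.i.d. data, and let $\rho$ be the privacy budget spent during one decay time. For a linear denoiser head with $K=1$, every attack has advantage at most $4\rho$. The same holds for a discriminator head trained against data-independent fakes. For each $K\ge2$, we construct a denoiser head on which thresholding the denoising error has advantage $\sqrt\rho$, up to a logarithmic factor. This exponent is optimal: for arbitrary smooth convex losses with per-example clipping, every attack has advantage at most $16\sqrt\rho$, in every dimension and after any number of steps. The upper bound requires no stability of the clipped update.

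## 1 Introduction

Two models with the same differential privacy (DP) guarantee can be unequally vulnerable to membership inference. Sebag et al. (2025) observe that private diffusion models leak more than private GANs. They attribute the gap to the large weights in the denoising loss, which inflate their uniform stability bound.

That explanation compares two upper bounds, so it does not establish a separation. The stability argument also needs an update on shared data not to push two runs apart, which can fail after clipping. This draws attention to another feature of their comparison. Their discriminator clips the gradient of a single loss term, whereas their denoiser clips an average of $K=32$ terms. Neither the accountant nor their bound charges for this averaging. *Can noise multiplicity alone create a membership gap, and how large can that gap be?*

We answer this question for training a linear head on frozen features, where all losses are convex. The answer is expressed through the parameter $\rho$ defined in (2).

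| Model | Advantage of any attack | Advantage attained |
|---|---|---|
| Discriminator head with data-independent fakes | $\le4\rho$ | |
| Denoiser head, $K=1$ | $\le4\rho$ | |
| Denoiser head, $K\ge2$ | $\le16\sqrt\rho$ | $\Omega\big(\sqrt\rho/\log^{3/2}(1/\rho)\big)$ |

The first two rows follow from known contraction arguments. The last row is our contribution.

The upper bound (Theorem 1) holds for every smooth convex loss, including softmax regression. Altschuler and Talwar (2022) ask whether horizon-independent privacy bounds survive clipping beyond generalized linear models. Theorem 1 answers the version of this question for membership inference on i.i.d. data.

The lower bound (Theorem 2) uses the threshold attack analyzed by Sebag et al. It shows that changing $K$ from $1$ to $2$, with everything else fixed, can multiply the advantage by an arbitrarily large factor.

## 2 Background and Related Work

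**Notations.** The dataset $D=(z_1,\dots,z_m)$ is drawn i.i.d. from a distribution $\mathcal P$ on a standard Borel space. We write $\operatorname{clip}_C(g)=g\min\{1,C/\|g\|\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For random vectors, $\operatorname{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle$ and $\operatorname{Var}X=\operatorname{Cov}(X,X)$. Logarithms are natural.

### 2.1 DP-SGD with Weight Decay

DP-SGD (Abadi et al. 2016) with step size $\alpha$, weight decay $\gamma>0$ and noise multiplier $\nu$ iterates

$$\theta_{t+1}=(1-\alpha\gamma)\theta_t-\frac\alpha b\sum_{i\in B_t}\operatorname{clip}_C\big(\nabla\ell(\theta_t;z_i,\omega_{t,i})\big)+\frac{\alpha\nu C}{b}\,\xi_t .\tag{1}$$

The $\xi_t$ are independent standard Gaussian vectors, and each batch $B_t$ consists of $b$ distinct indices. The initialization, the batches and the auxiliary draws $\omega_{t,i}$ are independent of the data and of the $\xi_t$. Only $\theta_T$ is released. Set

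$$\mu=\frac{b\sqrt T}{m\nu},\qquad \rho=\frac{b}{m\nu\sqrt{\alpha\gamma}}=\frac{\mu}{\sqrt{\alpha\gamma T}}.\tag{2}$$

The parameter $\mu$ measures the total budget. With full batches, composition gives $2\mu$-Gaussian DP under replacement (Dong, Roth and Su 2022). The parameter $\rho$ is the same quantity for $1/(\alpha\gamma)$ steps.

**Assumption 1.** Every $\ell(\cdot\,;z,\omega)$ is convex and $L$-smooth, and $\alpha(L+\gamma)\le1/2$.

We do not assume that gradients are bounded, so clipping may be active at every step.

### 2.2 Private GANs and Diffusion Models with Linear Heads

A *discriminator head* applies the logistic loss to $\langle\theta,\phi(x)\rangle$, where $\|\phi\|^2\le 4L$. Its update also contains up to $b$ clipped gradients on fake samples. We take these samples to be independent of $D$, so we do not model feedback through a jointly trained generator.

A *denoiser head* is $\epsilon_\theta(\tilde x,\sigma)=\epsilon_0(\tilde x,\sigma)+\theta\,\phi(\tilde x,\sigma)$, where $\theta$ is a matrix and $\epsilon_0,\phi$ are frozen. With noise multiplicity $K$ (Dockhorn et al. 2023), its loss is

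$$\frac1K\sum_{k=1}^K\lambda(\sigma_k)\,\|\epsilon_\theta(x+\sigma_k\epsilon_k,\sigma_k)-\epsilon_k\|^2,\qquad \lambda(\sigma)=\sigma^{-2}+\sigma_{\rm data}^{-2}.$$

The $\sigma_k$ are log-normal and the $\epsilon_k$ are standard Gaussian, all drawn afresh. The loss is convex, and it is $L$-smooth when $2\lambda\|\phi\|^2\le L$.

### 2.3 Membership Inference Attacks

**Definition 1** (Advantage; Yeom et al. 2018). For an attack $\mathcal A$ and a fresh record $z'\sim\mathcal P$,

$$\mathrm{ADV}=\frac1m\sum_{i=1}^m\mathbb P[\mathcal A(\theta_T,z_i)=1]-\mathbb P[\mathcal A(\theta_T,z')=1].$$

Our upper bounds cover all white-box attacks. Our lower bound only thresholds the denoising error

$$s_\theta(x)=\mathbb E_{\sigma,\epsilon}\|\epsilon_\theta(x+\sigma\epsilon,\sigma)-\epsilon\|^2 .$$

### 2.4 Stability and Last-Iterate Guarantees

For convex losses, uniform stability (Hardt, Recht and Singer 2016) and privacy amplification by iteration (Feldman et al. 2018; Altschuler and Talwar 2022) rely on nonexpansive updates. Song et al. (2021) show that clipping preserves the convex gradient structure of generalized linear models but can destroy it in general. Boudou et al. (2026) study this loss of monotonicity for non-affine aggregation rules.

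Asoodeh and Diaz (2023), Chien and Li (2024) and Kong and Ribero (2024) prove last-iterate DP bounds that allow clipping. They treat the clipped update as a bounded or expansive map, and their bounds depend on the horizon or on the size of the region containing the iterates. Annamalai (2024) shows that the last iterate can leak as much as the whole trajectory for nonconvex losses.

For i.i.d. data, the PAC-Bayes argument of Mou et al. (2018) gives $O(\rho\sqrt m)$ in our notation. The time-independent bounds of Futami and Fujisawa (2023) concern Langevin algorithms and involve a log-Sobolev constant. To our knowledge, no earlier bound for general clipped convex losses tends to zero with $\rho$ alone. Appendix C shows that no such bound holds without convexity.

Our upper bound borrows three ideas:

- reducing correlations by revealing coordinates, known as pinning (Montanari 2008; Raghavendra and Tan 2012);
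- reducing variance through Gaussian observations (Eldan 2020; El Alaoui and Montanari 2022);
- spreading a shift over the remaining noise (Feldman et al. 2018).

The lower bound uses the tracing statistic of Dwork et al. (2015). Its memory cells are similar in spirit to the data traps of Feng and Tramèr (2024).

## 3 Pinning-Based Analysis of MIA Risk under Clipping

The analysis has three parts. We first identify an inequality for convex functions that survives clipping (Properties 1 and 2). We then use it to build an observer who follows the training run while learning little about the data (Lemmas 1 and 2). Finally, this observer learns $\theta_T$ exactly, so its knowledge bounds that of any attacker (Theorem 1).

### 3.1 Linking Convexity to Clipped Gradients

A clipped gradient is still normal to a sublevel set, a fact also used in the analysis of normalized gradient descent (Hazan, Levy and Shalev-Shwartz 2015). We need a quantitative form.

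**Property 1** (Level-set inequality). *Let $f$ be convex and $L$-smooth, and let $G=\operatorname{clip}_R(\nabla f)$. If $f(x')\le f(x)$, then*

$$\langle G(x),x-x'\rangle\ge\frac1{2L}\|G(x)-G(x')\|^2 .$$

A *rank* of $f(X)$ is a uniform variable $U$ on $(0,1)$ such that $f(X)$ is a nondecreasing function of $U$. One always exists, by breaking ties at random.

**Property 2** (Covariance inequality). *Let $f,G$ be as above, let $X$ be a bounded random vector, and let $U$ be a rank of $f(X)$. Put $\Delta(u)=\operatorname{Var}\mathbb E[X\mid\mathbf 1\{U\le u\}]$. Then*

$$\operatorname{Cov}(X,G(X))\ge\frac{\operatorname{Var}G(X)}{2L}-R\int_0^1\sqrt{\Delta(u)\,\frac{1-u}{u}}\,du .$$

*Proof.* Both properties are proved in Appendix A. ∎

Thus the clipped gradient can push the iterate outward on average only when a single bit about the loss explains part of the iterate's variance.

### 3.2 Following the Iterate with Few Queries

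Condition on the initialization, the batches and the auxiliary draws. Rescale by $X_t=b\theta_t/(\alpha\nu C)$, and put $a=1-\alpha\gamma$ and $R=b/\nu$. A step of (1) becomes

$$X\ \mapsto\ X^+=aX-\bar G\ \mapsto\ X^++\xi,\qquad \bar G=\frac1b\sum_{i\in B_t}G_i .$$

Here $G_i=\operatorname{clip}_R(\nabla f_i(X))$, where $f_i$ is convex, $\alpha L$-smooth and determined by $z_i$. Assumption 1 gives $a\ge1/2$ and $a\ge2\alpha L$.

The observer holds a transcript. Given the transcript, $X$ will always be a known bounded function of $D$. In this subsection, all distributions are conditional on the current transcript.

A *query* is a pair $(i,u)$ with $i\in B_t$ and $u\in(0,1)$ rational. It reveals $z_i$ and then the bit $\mathbf 1\{U_i\le u\}$, where $U_i$ is a rank of $f_i(X)$ conditional on $z_i$. Ties are broken with fresh randomness.

**Lemma 1** (Gradient step). *For every $\eta>0$, there is an adaptive sequence of $Q$ queries such that*

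$$\mathbb E\operatorname{Var}(X^+\mid\text{answers})+a^2\eta^2\,\mathbb EQ\le a^2\operatorname{Var}X+23R\eta .$$

*Proof.* Define the potential

$$\Phi=\operatorname{Var}X+\psi(\operatorname{Var}\bar G),\qquad\psi(v)=\frac{16R\eta\,v}{v+R\eta}.$$

The function $\psi$ is increasing, concave and at most $16R\eta$. By the law of total variance and Jensen's inequality, no query increases either term of $\Phi$ in expectation.

As long as some query lowers the expectation of $\Phi$ by more than $\eta^2$, ask the first such query in a fixed enumeration. Then $\Phi$ plus $\eta^2$ times the number of queries is a nonnegative supermartingale. The procedure therefore stops almost surely, and

$$\mathbb E\operatorname{Var}(X\mid\text{answers})+\eta^2\,\mathbb EQ\le\operatorname{Var}X+16R\eta .\tag{3}$$

Now condition on the final transcript, and write

$$v=\operatorname{Var}\bar G,\qquad w=\frac1b\sum_i\mathbb E\operatorname{Var}(G_i\mid z_i).$$

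No query lowers $\operatorname{Var}X$ by more than $\eta^2$ in expectation. Hence $\operatorname{Var}\mathbb E[X\mid z_i]\le\eta^2$. Likewise $\mathbb E\Delta_{z_i}(u)\le\eta^2$, where $\Delta_{z_i}$ is the function of Property 2 conditional on $z_i$. This extends from rational $u$ to all $u$ by continuity.

Apply the law of total covariance, Property 2 conditional on $z_i$, and Cauchy–Schwarz. Since $\int_0^1\sqrt{(1-u)/u}\,du=\pi/2$, averaging over $i$ gives

$$\operatorname{Cov}(X,\bar G)\ge\frac{w}{2\alpha L}-\frac\pi2R\eta-R\eta\ge\frac{w}{2\alpha L}-3R\eta .$$

Next let $\delta_i^2=\operatorname{Var}\mathbb E[\bar G\mid z_i]$. By concavity, a query on $i$ lowers the expectation of $\Phi$ by at least $\psi'(v)\delta_i^2$. Since $\psi'(v)=16R^2\eta^2/(v+R\eta)^2$, the stopping rule gives $R\delta_i\le(v+R\eta)/4$. By total covariance again,

$$v=\frac1b\sum_i\operatorname{Cov}(\bar G,G_i)\le\frac{v+w}2+\frac{v+R\eta}4,$$

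so $v\le2w+R\eta$. Using $a\ge2\alpha L$, we obtain

$$\operatorname{Var}X^+=a^2\operatorname{Var}X-2a\operatorname{Cov}(X,\bar G)+v\le a^2\operatorname{Var}X+7R\eta .$$

Take expectations and apply (3). ∎

**Lemma 2** (Noise step). *Let $\bar x=\mathbb EX^+$ and $\kappa\in[0,1]$, and add $Y=\xi+\kappa(X^+-\bar x)$ to the transcript. Then $X^++\xi$ is a known bounded function of $D$, and*

$$\mathbb E\operatorname{Var}(X^++\xi\mid Y)\le(1-\kappa)^2\operatorname{Var}X^+,\qquad I(D;Y)\le\tfrac12\kappa^2\operatorname{Var}X^+ .$$

*Proof.* The identity $X^++\xi=\bar x+Y+(1-\kappa)(X^+-\bar x)$ gives the first two claims. The mutual information is at most the mean KL divergence between the law of $Y$ given $D$ and $\mathcal N(0,I)$, which is $\frac12\kappa^2\operatorname{Var}X^+$. ∎

### 3.3 Square-Root Bound on Membership Advantage

**Theorem 1** (Clipped convex losses). *Under Assumption 1, for every data distribution, dimension, horizon and attack,*

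$$\mathrm{ADV}\le16\sqrt\rho .$$

*Proof.* Put $q_j=\sum_{l=0}^{j-1}a^{-2l}$, so that $q_1=1$ and $q_j=1+q_{j-1}/a^2$. For $j\ge2$, this recursion gives

$$\frac1{q_j^2}+\frac{a^2}{q_{j-1}}\Big(1-\frac1{q_j}\Big)^2=\frac1{q_j}.\tag{4}$$

The AM–GM inequality gives $q_j\ge ja^{-(j-1)}$. Therefore

$$\sum_{j\ge1}q_j^{-1/2}\le a^{-1/2}\int_0^\infty x^{-1/2}e^{-\alpha\gamma x/2}\,dx\le2\sqrt{\frac{\pi}{\alpha\gamma}} .\tag{5}$$

*The cost of the transcript.* When $j$ steps remain, apply Lemma 1 with $\eta=\sqrt{2q_j}/a$, and then Lemma 2 with $\kappa=1/q_j$. At the last step $\kappa=1$, so the transcript determines $\theta_T$.

Let $V_j$ be the expected conditional variance of the iterate when $j$ steps remain, and let $W_j$ be that of $X^+$ after the queries. Let $Q_j$ be the expected number of queries in this step. Let $I_j$ be the mutual information between $D$ and $Y$ given the earlier transcript. The two lemmas and (4) give

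$$Q_j+\frac{W_j}{2q_j}\le\frac{a^2V_j}{2q_j}+\frac{23R}{a\sqrt{2q_j}},\qquad I_j+\frac{a^2V_{j-1}}{2q_{j-1}}\le\frac{W_j}{2q_j},$$

where the term containing $V_0$ is omitted. Since $V_T=0$, the sum over $j$ telescopes. By (5) and $R/\sqrt{\alpha\gamma}=\rho m$,

$$\sum_j(Q_j+I_j)\le46\sqrt{2\pi}\,\rho m\le116\,\rho m .$$

*From the transcript to the attack.* Let $S$ be the set of revealed indices. Let $\mathcal I$ be the KL divergence of the conditional law of $(z_i)_{i\notin S}$ with respect to $\mathcal P^{\otimes(m-|S|)}$. Initially $\mathcal I=0$.

By the chain rule, revealing a record does not increase $\mathcal I$ in expectation. Revealing any other variable increases its expectation by that variable's conditional mutual information with $D$, which is at most $\log2$ for a bit. Using Fatou's lemma at the stopping times, we find that at the end

$$\mathbb E|S|\le116\rho m,\qquad\mathbb E\,\mathcal I\le116\rho m .\tag{6}$$

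Given the transcript, $\mathcal A(\theta_T,\cdot)$ is a fixed test. Each revealed record contributes at most $1/m$ to the advantage. The marginal KL divergences of the other records sum to at most $\mathcal I$. By Pinsker's inequality and Cauchy–Schwarz, these records contribute at most $\sqrt{\mathcal I/(2m)}$ in total. Thus

$$\mathrm{ADV}\le116\rho+\sqrt{58\rho}.$$

This is at most $16\sqrt\rho$ when $\rho\le1/256$. For larger $\rho$ the theorem is trivial. ∎

Equivalently, every $[0,1]$-valued evaluation loss has expected generalization gap at most $16\sqrt\rho$.

### 3.4 Model-Specific Bounds

Theorem 1 covers denoiser heads for every $K$. When there is a single loss term, a stronger bound follows from the arguments of Song et al. (2021) and Feldman et al. (2018).

**Lemma 3** (One term per clipped gradient). *Under Assumption 1, discriminator heads and denoiser heads with $K=1$ satisfy $\mathrm{ADV}\le4\rho$.*

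*Proof.* For the discriminator, clipping truncates the monotone scalar derivative of the logistic loss. For the denoiser, the gradient is $2\lambda r\phi^\top$, where $r$ is the residual. Clipping it amounts to replacing $\lambda\|r\|^2$ by a Huber function of $\|r\|$. In both cases, the clipped gradient is the gradient of a convex $L$-smooth function. Even with the fake samples, $\bar G$ is the gradient of a convex $2\alpha L$-smooth function. Since $\alpha L\le a$, the map $X\mapsto X^+$ is $a$-Lipschitz.

Replace $z_i$ by an independent copy, one step at a time. Two consecutive hybrid runs differ in one step whose batch contains $i$. Suppose that $j$ steps remain at that point. The two values of $X^+$ differ by at most $2R/b=2/\nu$.

Whenever $l\le j$ steps remain, shift the noise of one run so as to cancel a fraction $1/q_l$ of the current difference. The runs then end at the same point. By (4) and the chain rule, these shifts cost at most $(2/\nu)^2/(2q_j)$ in KL divergence. The two hybrids are therefore within total variation $1/(\nu\sqrt{q_j})$. Summing over steps, averaging over $i$ and using (5) gives $\mathrm{ADV}\le2\sqrt\pi\rho$. ∎

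**Why multiplicity changes the rate.** The weights $\lambda(\sigma)$ enter both bounds only through the step-size condition. Multiplicity has a different effect, because all $K$ terms share one clipping factor. A large residual on one draw can then suppress the gradient of another. The next section uses this gating to store information against weight decay. Clipping each draw *before* averaging removes the gating and leaves the sensitivity unchanged. The proof of Lemma 3 then gives $4\rho$ for every $K$.

## 4 A Denoiser That Attains the Bound

### 4.1 Setup

Fix $K\ge2$ and a budget $\mu>0$. Given $\rho$, $m$, $b$ and $\alpha$, use independent uniformly sampled batches and set

$$\gamma=1,\qquad C=\rho m,\qquad\nu=\frac{b}{m\rho\sqrt\alpha},\qquad T=\Big\lfloor\frac{\mu^2}{\rho^2\alpha}\Big\rfloor .\tag{7}$$

These choices realize the parameters in (2), up to the rounding of $T$.

### 4.2 Three-Stage Leakage Mechanism

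The records are divided into blocks, and training is divided into time windows.

**Stage 1: Write.** In each window, the records of a block push a shared coordinate in directions given by their private signs. This coordinate approaches a multiple of the sum of the signs.

**Stage 2: Copy and hold.** A gate opens briefly and copies the sign of the sum into a memory cell. Other records make this cell bistable, so it survives weight decay. Each cell needs about $1/\rho$ records, so the model retains about $\rho m$ bits, up to logarithms.

**Stage 3: Read.** The denoising error measures the correlation between a record's signs and the stored bits. Tracing $m$ records from $\rho m$ such bits gives advantage about $\sqrt\rho$.

The losses do not change over time. The clock that defines the windows is part of the parameter vector.

### 4.3 Result

**Theorem 2** (Two draws attain the square root). *There are $c,\rho_0>0$, depending only on $K$ and $\mu$, with the following property. For every $\rho<\rho_0$ and all sufficiently large $m$, there are a finitely supported distribution on $\mathbb R$, a denoiser head with $\lambda\|\phi\|^2$ bounded, an initialization and a threshold $s_*$ such that the attack $\mathbf 1\{s_{\theta_T}(x)\le s_*\}$ has*

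$$\mathrm{ADV}\ge\frac{c\sqrt\rho}{\log^{3/2}(1/\rho)}$$

*under (7), for every $b\le m$ and all sufficiently small $\alpha$.*

*Proof.* See Appendix B. ∎

Assumption 1 holds for small $\alpha$, so Theorem 1 is sharp up to the logarithmic factor. By Lemma 3, the same model, data and hyperparameters with $K=1$ allow advantage at most $4\rho$. The ratio between the two advantages tends to infinity as $\rho\to0$ with the budget $\mu$ fixed.

## 5 Conclusion

Noise multiplicity can by itself create a membership gap between models with identical privacy accounting. For linear heads, the largest advantage rises from $O(\rho)$ to $\rho^{1/2+o(1)}$, and convexity rules out anything worse.

The upper bound concerns i.i.d. records and is not a worst-case DP guarantee. The lower bound uses designed features and small steps, so it does not show that this mechanism causes the gap measured by Sebag et al. Comparing clipping before and after averaging would test that directly. The logarithmic gap between Theorems 1 and 2 remains open.

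## Appendix A. Proofs of Properties 1 and 2

**Property 1.** Let $g,g'$ be the gradients at $x,x'$, and let $c,c'\in(0,1]$ be their clipping factors. Expanding the squares gives

$$cc'\|g-g'\|^2-\|cg-c'g'\|^2=(c'-c)\big(c\|g\|^2-c'\|g'\|^2\big).$$

The right side is nonnegative, because $c$ is nonincreasing in $\|g\|$ and $c\|g\|^2$ is nondecreasing. Smooth convex functions satisfy

$$f(x')\ge f(x)+\langle g,x'-x\rangle+\frac{\|g-g'\|^2}{2L}.$$

If $f(x')\le f(x)$, it follows that $\langle cg,x-x'\rangle\ge c\|g-g'\|^2/(2L)\ge\|cg-c'g'\|^2/(2L)$. ∎

**Property 2.** Let $e(u)=\mathbb E[X\mid U\le u]-\mathbb EX$. The corresponding mean on $\{U>u\}$ is $-ue(u)/(1-u)$, so $\Delta(u)=\|e(u)\|^2u/(1-u)$. For an independent copy $(X',U')$,

$$\operatorname{Cov}(X,G(X))=\mathbb E\Big[\frac{\mathbf 1\{U'\le U\}}{U}\langle G(X),X-X'\rangle\Big]+\mathbb E\langle G(X),e(U)\rangle .$$

By Property 1, the bound $1/U\ge1$ and symmetry, the first term is at least

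$$\frac1{2L}\,\mathbb E\big[\mathbf 1\{U'\le U\}\|G(X)-G(X')\|^2\big]=\frac{\operatorname{Var}G(X)}{2L}.$$

The second term is at least $-R\int_0^1\|e(u)\|\,du$. ∎

## Appendix B. Proof of Theorem 2

We first analyze a continuous-time system, and then realize it by a denoiser in B.6. Each record $z$ has two losses: a squared affine function $f_z$ and a linear function $h_z$. With $J\sim\mathrm{Bin}(K,1/2)/K$, define

$$F_z=\mathbb E_J\operatorname{clip}_1\big((1-J)\nabla f_z+J\nabla h_z\big),\qquad d\theta=\Big(-\theta-\rho\sum_{i=1}^mF_{z_i}(\theta)\Big)dt+dW.\tag{8}$$

Here $W$ is a standard Brownian motion, and time runs up to $\tau=\mu^2/\rho^2$. Each $F_z$ is Lipschitz and has norm at most $1$. We call $-\rho F_z$ the *force* of $z$. Let $Z$ solve $dZ=-Z\,dt+dW$ with $Z(0)=0$.

### B.1 Constants and records

For $r\ge K$, define

$$\Psi(r)=\mathbb E\frac{(1-J)r}{\sqrt{(1-J)^2r^2+((1-J)r-J)^2}},\qquad\Theta(r)=\mathbb E\frac{J}{\sqrt{(1-J)^2r^2+J^2}} .$$

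Both denominators are at least $1$, and both functions take values in $[0,1]$. Both functions are strictly decreasing. Indeed, the integrands are constant when $J\in\{0,1\}$. They are strictly decreasing when $0<J<1$, where for $\Psi$ we use $J/(1-J)\le K-1<r$. This is where $K\ge2$ is needed.

Set $p=1-2^{-K}$, $r_0=K+3$, and

$$A_1=\frac{3}{\Psi(r_0-\frac12)-\Psi(r_0+\frac12)},\qquad\kappa=\frac1{120A_1},\qquad A_2=\frac{7A_1}{\Theta(r_0-\kappa^2/2)-\Theta(r_0)} .$$

These constants depend only on $K$, and $A_1\ge3$. For small $\rho$, set

$$M=\log\frac1\rho,\quad N=\Big\lceil\frac{M^2}\rho\Big\rceil,\quad m_0=\frac{2NA_2M}\rho,\quad H=\frac{p\rho\sqrt{m_0}}\kappa,\quad B=\Big\lfloor\frac{\rho m}{4N(A_1+A_2)M}\Big\rfloor .$$

Then $H\asymp M^{3/2}$, and $B/m\asymp1/m_0$ for large $m$.

The parameter vector has $B$ blocks. Each block contains a buffer $u$ and cells $v_1,\dots,v_N$. There are also scratch coordinates $y_1,\dots,y_{m^2}$ and clock coordinates $c_l$. All coordinates except the clock start at zero. There are three kinds of record.

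| Kind | Description | $f_z$ | $h_z$ |
|---|---|---|---|
| Keeper | block, cell $k$, sign $\zeta$, index $j\le m^2$ | $\frac M2\big(r_0+\frac{\zeta v_k+y_j}M\big)^2$ | $-y_j$ |
| Writer | block, cell $k$, sign $\zeta$, code $w\in\{\pm1\}^N$ | $\frac H2\big(\frac uH-\Gamma_z(c)\big)^2$ | $-\zeta v_k$ |
| Timer | index $l$ | $c_l^2/2$ | $0$ |

For each block, cell and sign, keepers have total probability $A_1M/(\rho m)$ and writers have total probability $A_2M/(\rho m)$. The index $j$ and the code $w$ are uniform. The remaining probability is at least $1/2$ and is divided equally among the timers. The affine functions $\Gamma_z$ are defined next.

### B.2 The clock

For $k\le N$, *window $k$* is the interval $[2M(k-1),2Mk)$. Its last unit of time is *copy phase $k$*. For small $\rho$, we have $\tau\ge2M(N+1)$.

Let $\Lambda$ be large. For a writer $z$ of cell $k$, define the step function

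$$\Gamma_z^*(t)=\begin{cases}\zeta r_0&\text{in copy phase }k,\\ \Lambda w_{k'}&\text{at all other times in window }k',\\ \Lambda&\text{after window }N.\end{cases}$$

Make this function continuous by interpolating affinely in $e^{-t}$ on short intervals around the phase boundaries. Let $t_l>0$ be the endpoints of these intervals, which are common to all writers. The result is piecewise affine in $e^{-t}$ and eventually equal to $\Lambda$. It can therefore be written as

$$\Lambda+\sum_l\beta_{z,l}\,(e^{t_l-t}-1)_+ ,$$

with coefficients that do not depend on $m$.

Use one clock coordinate for each $t_l$. Let $\bar n$ be the expected number of timers per coordinate, and put $P=p\rho\bar n$. Define

$$c_l(0)=P(e^{t_l}-1),\qquad\Gamma_z(c)=\Lambda+\sum_l\beta_{z,l}\,c_l/P .$$

Let $m\to\infty$ with $\rho$, $\Lambda$ and the $t_l$ fixed. Then $P\asymp m$ and $\|\nabla\Gamma_z\|=O(1/m)$, so the total force of the writers on the clock is $O(1)$. A timer exerts force $-p\rho\operatorname{sign}(c_l)$ when $|c_l|\ge K$, and the timer counts are $(1+o(1))\bar n$ in probability. Hence, with probability tending to one, $\bar c_l=(c_l-Z_{c_l})/P$ satisfies

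$$\bar c_l'=-\bar c_l-\operatorname{sign}(\bar c_l)+o(1)$$

outside an $o(1)$ neighborhood of zero. It follows the solution of $\bar c'=-\bar c-1$ until it reaches this neighborhood, and it cannot leave afterwards. Thus

$$\max_l\sup_{t\le\tau}\big|c_l(t)/P-(e^{t_l-t}-1)_+\big|\to0\quad\text{in probability.}\tag{9}$$

### B.3 The good event

Fix a block. Call it *good* if the following conditions hold.

1. For each cell and sign, the keeper and writer counts are within $1/\rho$ of their means.
2. Each of its keepers has a scratch coordinate used by no other record.
3. On its buffer, its cells and those scratch coordinates, $\sup_{t\le\tau}|Z(t)|\le M/8$.
4. The error in (9) is at most $\delta_m$, for a sequence $\delta_m\to0$ that decreases sufficiently slowly.

For small $\rho$ and then large $m$, the block is good with probability at least $1-\rho^{20}$. Indeed, Bernstein's inequality bounds the failure probability of each count by $2e^{-\Omega(1/(\rho M))}$. Each coordinate in condition 3 fails with probability $O(\tau)e^{-\Omega(M^2)}$. Under condition 1, the number of these events is polynomial in $1/\rho$. Conditions 2 and 4 fail with probability $o(1)$ as $m\to\infty$.

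Define the *ideal force* of a writer of cell $k$ as follows.

- During copy phase $k$, it is the force obtained by setting $\Gamma_z\equiv\zeta r_0$.
- At all other times, it is $\rho\zeta2^{-K}$ on $v_k$. On $u$, it is $p\rho w_{k'}$ in window $k'$ and $p\rho$ after the last window.

The second case is the limit of the true force when the residual $u/H-\Gamma_z$ is large. The ideal force of a keeper is its true force.

A good block has at most $2m_0$ writers, and $|u|\le2\rho m_0+M$. Choose $\Lambda$ large, then the interpolation intervals short, and then $m$ large. On a good block, this makes the absolute difference between the total true and ideal forces integrate to at most $1$ over $[0,\tau]$, on each coordinate $x\in\{u,v_1,\dots,v_N\}$. Consequently,

$$|x-\bar x|\le M/4,\qquad\text{where }\ \bar x'=-\bar x+(\text{total ideal force on }x),\quad\bar x(0)=0 .\tag{10}$$

The ideal force is evaluated along the true trajectory. Each scratch coordinate of the block feels only one record, so $|y_j|\le\rho+M/8\le M/4$.

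### B.4 Writing, copying and holding

Let $S_k$ be the sum of $w_k$ over all writers of the block. Call $k$ *typical* if $\kappa\sqrt{m_0}\le|S_k|\le\sqrt{m_0}/\kappa$. We claim that in a good block,

$$|v_k(\tau)|\le4A_1M\ \text{ for all }k,\qquad \operatorname{sign}(S_k)\,v_k(\tau)\ge M/2\ \text{ for typical }k .\tag{11}$$

*Size.* The keepers exert at most $2A_1M+2$ on $v_k$. Outside copy phase $k$, the ideal forces of the writers on $v_k$ cancel to within $1$, by condition 1. The total is then at most $3A_1M$ in absolute value, so $|\bar v_k|\le3A_1M$ before that phase. During the phase, the force is $O(M)$. The resulting excess decays by a factor of at least $e^{2M}$ before time $\tau$. This proves the first claim.

For the second claim, assume by symmetry that $k$ is typical and $S_k>0$.

*Writing.* In window $k$, the ideal force on $u$ is $p\rho S_k+O(M)$. The error comes from the writers of cell $k$ during their copy phase. At the start of the window, $|\bar u-p\rho S_k|=O(\rho m_0)=O(M^3/\rho)$. This difference is multiplied by $e^{1-2M}=e\rho^2$ before the copy phase begins. Throughout that phase, therefore,

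$$u/H=\kappa S_k/\sqrt{m_0}+O(M^{-1/2})\in[\kappa^2/2,\,2].$$

*Copying.* During the phase, a writer of cell $k$ exerts ideal force $\rho\zeta\,\Theta(r_0-\zeta u/H)$ on $v_k$. Together, these writers exert at least

$$(A_2M-1)\,\Theta(r_0-\kappa^2/2)-(A_2M+1)\,\Theta(r_0)\ge7A_1M-2 .$$

After subtracting the keepers' force, at least $3A_1M$ remains. At the end of the phase, $\bar v_k\ge3A_1M(1-2/e)>M$.

*Holding.* A keeper with residual $r=r_0+(\zeta v_k+y_j)/M\ge K$ exerts force $-\rho\zeta\Psi(r)$ on $v_k$. Suppose that $\bar v_k=M$ at some later time. By (10), keepers with $\zeta=1$ then have $r\ge r_0+\frac12$. Those with $\zeta=-1$ have $K\le r\le r_0-\frac12$. Their total force is at least

$$(A_1M-1)\,\Psi(r_0-\tfrac12)-(A_1M+1)\,\Psi(r_0+\tfrac12)\ge3M-2 .$$

Thus $\bar v_k'\ge-M+(3M-2)-1>0$, and $\bar v_k$ never falls below $M$. This proves (11).

### B.5 Reading

For a writer $z$, define $\chi_z(\theta)=N^{-1/2}\sum_kw_kv_k$, using the cells of its block. For other records, put $\chi_z=0$. We evaluate $\chi$ at $\theta(\tau)$.

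*The mean for members.* By (11), in a good block,

$$v_kS_k\ge Y_k:=\tfrac M2|S_k|-5A_1M|S_k|\,\mathbf 1\{k\text{ is not typical}\}.$$

Given counts that satisfy condition 1, $S_k$ is a sum of between $3m_0/4$ and $2m_0$ independent signs. Its second and fourth moments give

$$\mathbb E|S_k|\ge\sqrt{m_0}/2,\qquad\mathbb E\big[|S_k|\mathbf 1\{k\text{ is not typical}\}\big]\le3\kappa\sqrt{m_0}.$$

The conditional mean of $Y_k$ is therefore at least $M\sqrt{m_0}/8$. Under condition 1 we also have $Y_k\le Mm_0$. Since the block is bad with probability at most $\rho^{20}$, it follows that $\mathbb E[v_kS_k\mathbf 1_{\rm good}]\ge M\sqrt{m_0}/10$.

Let $\mathcal G$ be the event that $z_1$ is a writer in a good block. By exchangeability,

$$\mathbb E[\chi_{z_1}\mathbf 1_{\mathcal G}]=\frac B{m\sqrt N}\sum_k\mathbb E[v_kS_k\mathbf 1_{\rm good}]=\Omega\Big(M\sqrt{N/m_0}\Big)=\Omega\big(\sqrt{\rho M}\big).\tag{12}$$

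The number of writers in a block has second moment $O(m_0^2)$. By Cauchy–Schwarz, $z_1$ is a writer in a bad block with probability $O(\rho^{10})$.

*Truncation.* Consider the event that $z$ is a writer, all cells of its block satisfy $|v_k|\le4A_1M$, and $|\chi_z|>M^2$. For a fresh record, Hoeffding's inequality bounds its probability by $2e^{-M^2/(32A_1^2)}$.

Replacing one training record changes the drift in (8) by at most $2\rho$. By Girsanov's theorem, the likelihood ratio between the two path laws has second moment at most $e^{4\rho^2\tau}=e^{4\mu^2}$. By Cauchy–Schwarz, the same event has probability $e^{-\Omega(M^2)}$ for a member.

Let $\tilde\chi$ be $\chi$ truncated to $[-M^2,M^2]$. On $\mathcal G$, we have $|\chi_{z_1}|\le4A_1M\sqrt N$. The preceding estimates and (12) therefore give $\mathbb E\tilde\chi_{z_1}=\Omega(\sqrt{\rho M})$. For a fresh record, $\mathbb E\tilde\chi_{z'}=0$ by the symmetry $w\mapsto-w$. Hence

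$$\int_{-M^2}^{M^2}\big(\mathbb P[\chi_{z_1}\ge s]-\mathbb P[\chi_{z'}\ge s]\big)\,ds=\Omega\big(\sqrt{\rho M}\big).$$

It follows that some threshold $s_0$ has advantage $\Omega(\sqrt\rho/M^{3/2})$. We can choose $s_0$ so that it is not an atom of either law.

### B.6 Realization by a denoiser

Fix all preceding parameters, and let $\delta>0$ be small. Place the finitely many possible records at points $x_z\in\mathbb R$ spaced $1/\delta$ apart. For a noisy input $\tilde x$, let $\hat z$ be the nearest record. Partition the noise levels into sets $\Sigma_1,\Sigma_2,\Sigma_3$ with probabilities $\frac{1-\delta}2,\frac{1-\delta}2,\delta$, where $\Sigma_3\subset[1,2]$. Define

$$\epsilon_\theta(\tilde x,\sigma)=\frac{\tilde x-x_{\hat z}}\sigma+e_{\hat z}(\theta,\sigma),$$

where $e_z$ is an affine function of $\theta$ chosen so that

$$\lambda e_z^2=Cf_z\ \text{ on }\Sigma_1,\qquad\lambda e_z^2=\frac{C\delta}2\Big(h_z+\frac1\delta\Big)^2\ \text{ on }\Sigma_2,\qquad e_z=\delta^{-3}-\chi_z\ \text{ on }\Sigma_3 .$$

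This is a denoiser head with $\lambda\|\phi\|^2$ bounded. When $\hat z=z$, its prediction error is exactly $e_z$.

*Training.* As $\delta\to0$, with probability tending to one, all $K$ draws are decoded correctly and avoid $\Sigma_3$. On $\Sigma_2$, the gradient is $C(1+\delta h_z)\nabla h_z$. Let $F_z^\delta$ be the mean clipped gradient divided by $C$. Then $F_z^\delta\to F_z$ locally uniformly. Each $F_z^\delta$ is Lipschitz and bounded by $1$.

Under (7), recursion (1) is the Euler scheme with step $\alpha$ for (8) with $F^\delta$ in place of $F$, plus martingale differences of norm at most $2\alpha C$. For fixed $\delta$, the total variance of these differences is $O(\alpha)$. Doob's and Gronwall's inequalities give convergence to the corresponding diffusion as $\alpha\to0$. A second application of Gronwall's inequality gives convergence to (8) as $\delta\to0$. Thus $(D,\theta_T)$ converges in law to $(D,\theta(\tau))$ in this iterated limit, for each $b\le m$.

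*The score.* We have $|x_z-x_{\hat z}|/\sigma\le2|\epsilon|$ and $1/\lambda\le\sigma_{\rm data}^2$. The sets $\Sigma_1$ and $\Sigma_2$ therefore contribute $O(1/\delta)$ to $s_\theta(x_z)$, locally uniformly in $\theta$. On $\Sigma_3$, decoding fails with probability $e^{-\Omega(\delta^{-2})}$. Hence

$$s_\theta(x_z)=\delta^{-5}-2\delta^{-2}\chi_z(\theta)+O(1/\delta).$$

Take $s_*=\delta^{-5}-2\delta^{-2}s_0$. The advantage of the attack $\mathbf 1\{s_{\theta_T}(x)\le s_*\}$ then converges to the advantage found in B.5. Choosing $\delta$ small and then $\alpha$ small proves the theorem. ∎

## Appendix C. Additional Discussion on Theorem 1

**Convexity is necessary.** Take full batches, $\theta_0=0$, and records uniform on $\{1,\dots,d\}$ with $d=\lceil m^{3/2}\rceil$. On $\mathbb R^d$, let

$$\ell(\theta;z)=-\tfrac C2\theta_z-\mathrm{Hub}(\theta),\qquad\nabla\mathrm{Hub}(\theta)=\operatorname{clip}_{C/2}(\gamma\theta).$$

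This loss is $\gamma$-smooth, and its gradient is never clipped. Its concave term cancels weight decay while $\|\theta\|\le C/(2\gamma)$.

Fix the other hyperparameters and let $m\to\infty$. The iterates have norm $O(m^{-1/4})$ in probability, so they remain in this ball. With probability tending to one, a given member occurs once in $D$ and a fresh record does not occur. The tested coordinate then has Gaussian limit laws whose means differ by $\mu/2$ standard deviations. A threshold attack has advantage tending to $\mathbb P[|\mathcal N(0,1)|\le\mu/4]$. Increasing $T$ and $\nu$ with $\mu$ fixed makes $\rho$ arbitrarily small without changing this limit.

**Small false positive rates.** Apply the Donsker–Varadhan inequality to the sum of $\mathcal A(\theta_T,z_i)$ over the unrevealed records, and use (6). For the true and false positive rates of any attack, this gives

$$\mathrm{TPR}\le(e-1)\,\mathrm{FPR}+232\rho .$$

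An attack with false positive rate $O(\rho)$ therefore has advantage $O(\rho)$ for every $K$. The square-root rate appears only at larger false positive rates.
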